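\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\kld}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Sharp bounds between off-policy Bregman divergence and value\\ in regularized Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
O'Donoghue related the suboptimality of a policy in a regularized Markov decision process to its Bregman divergence from the optimal policy, averaged over the states that the policy itself visits. We extend this theorem to averages over the states visited by a second policy, in particular by the optimal one. The bounds involve no distribution mismatch coefficient and no additional factor of the horizon. Under entropy regularization both of our constants are the best possible at every value of $x$, the largest suboptimality divided by the temperature. They behave like $1\pm 2^{5/6}\sqrt{x}$ for small $x$, and like $xe^{1+x}$ and $1/(cx)$ for large $x$, where $\log c$ is Euler's constant. For a general regularizer, such bounds under the optimal policy exist if and only if the regularizer is strongly convex relative to negative entropy.
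\end{abstract}

Let $\mathcal{M}=(\Sc,\Ac,P,r,\rho,\gamma)$ be an MDP with finite state set $\Sc$, finite action set $\Ac$ with $|\Ac|\ge2$, transition kernel $P$, reward $r$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. We write $\pi_s\in\Delta(\Ac)$ for the action distribution of a policy $\pi$ at state $s$, and we call $\pi$ \emph{interior} if every $\pi_s$ lies in $\relint(\Delta(\Ac))$. The transition matrix and the discounted state distribution of $\pi$ are
\[
P^\pi_{ss'}=\sum_a\pi_s(a)P(s'\mid s,a),\qquad (\mu^\pi)^\top=(1-\gamma)\rho^\top(I-\gamma P^\pi)^{-1}.
\]
The regularizer $\Omega:\Delta(\Ac)\to\reals$ is continuous, strictly convex, and continuously differentiable on $\relint(\Delta(\Ac))$. The regularized values solve
\begin{align*}
Q^\pi(s,a)&=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s'), & V^\pi(s)&=\pi_s^\top Q^\pi(s,\cdot)-\Omega(\pi_s),\\
Q^\star(s,a)&=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\star(s'), & V^\star(s)&=\max_{p\in\Delta(\Ac)}\big(p^\top Q^\star(s,\cdot)-\Omega(p)\big).
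\end{align*}
The maximizers form the optimal policy $\pi^\star$, and we set $\mu^\star=\mu^{\pi^\star}$. If some $\pi^\star_s$ lies on the boundary of the simplex, we assume that $\Omega$ is differentiable there too. Entropy is denoted by $H$, and the Bregman divergence of $\Omega$ by
\[
D_\Omega(p,q)=\Omega(p)-\Omega(q)-\nabla\Omega(q)^\top(p-q).
\]
The theorem of O'Donoghue \cite{odonoghue} states that
\begin{equation}
\label{e-known}
\Expect_{s\sim\mu^\pi}D_\Omega(\pi_s,\pi^\star_s)\le(1-\gamma)\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s)),
\end{equation}
with equality when $\pi^\star$ is interior. The distribution $\mu^\pi$ changes with the policy being evaluated, and in imitation or offline learning one has no samples from it. Our aim is to find the exact price of replacing it by the state distribution of another policy. We start from a statewise form of \eqref{e-known}.

\begin{lem}[\cite{odonoghue}]
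\label{l-gap}
Let $u=V^\star-V^\pi$ and $d(s)=D_\Omega(\pi_s,\pi^\star_s)$. Then $u\ge d+\gamma P^\pi u$, with equality if $\pi^\star$ is interior. In particular $u\ge0$.
\end{lem}
\begin{proof}
By the definitions,
\[
u(s)-\gamma(P^\pi u)(s)=V^\star(s)-\pi_s^\top Q^\star(s,\cdot)+\Omega(\pi_s)
=d(s)+\big(Q^\star(s,\cdot)-\nabla\Omega(\pi^\star_s)\big)^\top(\pi^\star_s-\pi_s).
\]
The last term is nonnegative by optimality of $\pi^\star_s$, and it vanishes at an interior maximizer. Since $(I-\gamma P^\pi)^{-1}$ has nonnegative entries, $u\ge0$.
\end{proof}

The constants in our theorem come from one scalar differential equation. Let
\[
B(w)=\frac{w}{1-e^{-w}},\qquad B(0)=1.
\]
Since $1/B(w)=\int_0^1e^{-tw}\,dt$ and $B(w)-B(-w)=w$, the function $B$ is smooth and positive with $0<B'<1$. For $\theta>0$ with $\theta\ne1$, let $w(y)$ be the solution of
\begin{equation}
\label{e-ode}
y(1-y)\,w'(y)=B(w(y))-y,\qquad w(\theta)=0,
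\end{equation}
where $y$ ranges from $\theta$ (included) to $1$ (excluded). The solution exists on this whole interval because $B$ is Lipschitz. Define
\[
X(y)=\frac{1-y}{y}\,w(y),\qquad \Lambda(\theta)=\sup_yX(y),\qquad \Lambda(1)=0.
\]
Throughout, $c=1.781\ldots$ is the exponential of Euler's constant.

\begin{lem}
\label{l-lambda}
\begin{enumerate}
\item[(a)] As $y$ moves from $\theta$ towards $1$, $w(y)$ has the sign of $1-\theta$, and $X(y)$ increases strictly from $0$ to $\Lambda(\theta)$ and then decreases strictly. The maximizer $y_*$ and $w_*=w(y_*)$ satisfy $y_*=B(-w_*)$ and $\Lambda(\theta)=e^{w_*}-1-w_*$.
\item[(b)] The function $\Lambda$ maps each of $(0,1]$ and $[1,\infty)$ continuously and strictly monotonically onto $[0,\infty)$. We denote the two inverses by $\theta_-(x)\le1\le\theta_+(x)$.
\item[(c)] For all $x\ge0$,
\[
1+xe^{1+x}\le\theta_+(x)\le(1+x)e^{1+x},\qquad
1+cx\le\frac1{\theta_-(x)}\le\big(1+\sqrt{cx}\big)^2,
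\]
and $\theta_\pm(x)=1\pm2^{5/6}\sqrt x+o(\sqrt x)$ as $x\to0$.
\end{enumerate}
\end{lem}

We defer this calculus to Appendix \ref{a-lambda}. We also write $z_-(x)\le1\le z_+(x)$ for the roots of
\begin{equation}
\label{e-z}
\log z+1/z-1=x,
\end{equation}
which satisfy $z_+(x)\ge e^x$ and $1/z_-(x)\ge1+x$. The next lemma carries out the change of policy. Its proof constructs a function $F$ that turns a Bellman inequality for $u$ under one policy into a Bellman inequality for $F(u)$ under the other.

\begin{lem}
\label{l-change}
Let $\pi,\sigma$ be policies, let $d\in\reals^{|\Sc|}$ satisfy $d(s)\ge\kld{\pi_s}{\sigma_s}$ for all $s$, and put $v=(I-\gamma P^\sigma)^{-1}d$. Let $x>0$ and $u\in[0,x]^{|\Sc|}$.
\begin{enumerate}
\item[(a)] If $u\le d+\gamma P^\pi u$, then $v\ge\theta_-(x)u$. If also $\|u\|_\infty=x$, then $\|v\|_\infty\ge z_-(x)x$.
\item[(b)] If $u\ge d+\gamma P^\pi u$, then $v\le\theta_+(x)u$. If also $\|u\|_\infty=x$, then $\|v\|_\infty\le z_+(x)x$.
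\end{enumerate}
\end{lem}
\begin{proof}
Take $\theta=\theta_-(x)$ in case (a) and $\theta=\theta_+(x)$ in case (b). Let $Y$ be the closed interval with endpoints $\theta$ and $y_*$, so that $X$ is a bijection from $Y$ to $[0,x]$. For $y\in Y$ put $\lambda=y/(1-y)$, so that $w(y)=\lambda X(y)$, and define
\[
f_y(\xi)=(1-y)e^{-w(y)}\big(e^{\lambda\xi}-1\big),\qquad
F(X(y))=f_y(X(y))=(1-y)\big(1-e^{-w(y)}\big).
\]
Each $f_y$ is increasing and vanishes at $0$. It is convex in case (a) and concave in case (b). For $\xi\in(0,x]$, equation \eqref{e-ode} gives
\[
\frac{\partial}{\partial y}\log f_y(\xi)=-\frac1{1-y}-w'(y)+\frac{B(\lambda\xi)}{y(1-y)}
=\frac{B(\lambda\xi)-B(\lambda X(y))}{y(1-y)}.
\]
This has the sign of $\xi-X(y)$, because $\lambda$ and $1-y$ have the same sign. As a function of $y\in Y$, $X$ is increasing in case (a) and decreasing in case (b). Hence, on $[0,x]$,
\begin{equation}
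\label{e-envelope}
F=\max_{y\in Y}f_y\ \text{ in case (a)},\qquad F=\min_{y\in Y}f_y\ \text{ in case (b)}.
\end{equation}

Fix a state $s$ and choose $y\in Y$ with $X(y)=u(s)$. In both cases the hypothesis on $u$ gives $\lambda\gamma(P^\pi u)(s)\ge\lambda(u(s)-d(s))=w(y)-\lambda d(s)$. Using Jensen's inequality and $1+\lambda=1/(1-y)$, we obtain
\begin{align*}
\sum_{s'}P^\sigma_{ss'}e^{\lambda\gamma u(s')}
&\ge\sum_{a:\,\pi_s(a)>0}\ \sum_{s'}\pi_s(a)P(s'\mid s,a)\exp\Big(\lambda\gamma u(s')-\log\frac{\pi_s(a)}{\sigma_s(a)}\Big)\\
&\ge\exp\big(\lambda\gamma(P^\pi u)(s)-\kld{\pi_s}{\sigma_s}\big)\\
&\ge\exp\Big(w(y)-\frac{d(s)}{1-y}\Big)\ \ge\ e^{w(y)}\Big(1-\frac{d(s)}{1-y}\Big).
\end{align*}
Subtract $1$ and multiply by $(1-y)e^{-w(y)}$. In case (a) this factor is positive, and we get the last inequality in
\begin{equation}
\label{e-step}
\gamma\sum_{s'}P^\sigma_{ss'}F(u(s'))\ \ge\ \gamma\sum_{s'}P^\sigma_{ss'}f_y(u(s'))\ \ge\ \sum_{s'}P^\sigma_{ss'}f_y(\gamma u(s'))\ \ge\ F(u(s))-d(s).
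\end{equation}
The first inequality is \eqref{e-envelope}, and the second is convexity with $f_y(0)=0$. Thus $(I-\gamma P^\sigma)F(u)\le d$, where $F$ acts entrywise. Since $f_\theta'(0)=\theta$, it follows that
\[
v\ge F(u)\ge f_\theta(u)\ge\theta u.
\]
In case (b) the envelope is a minimum, $f_y$ is concave and the factor is negative. All three inequalities in \eqref{e-step} are therefore reversed, and $v\le F(u)\le f_\theta(u)\le\theta u$.

For the claims about $\|v\|_\infty$, note that $F$ is increasing by \eqref{e-envelope}. By Lemma \ref{l-lambda}(a) we have $F(x)=xy_*/B(w_*)=xe^{-w_*}$, and $e^{-w_*}$ is the root of \eqref{e-z} on the same side of $1$ as $\theta$.
\end{proof}

Combining Lemmas \ref{l-gap} and \ref{l-change} gives our main theorem.

\begin{thm}
\label{t-main}
Let $\pi,\sigma$ be policies and let $\kappa,R\ge0$ satisfy
\[
\kld{\pi_s}{\sigma_s}\le\kappa\,D_\Omega(\pi_s,\pi^\star_s),\qquad V^\star(s)-V^\pi(s)\le R,\qquad s\in\Sc.
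\]
Then
\[
\Expect_{s\sim\mu^\sigma}D_\Omega(\pi_s,\pi^\star_s)\le\theta_+(\kappa R)\,(1-\gamma)\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s)).
\]
If $\pi^\star$ is interior, then also
\[
\Expect_{s\sim\mu^\sigma}D_\Omega(\pi_s,\pi^\star_s)\ge\theta_-(\kappa R)\,(1-\gamma)\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s)).
\]
\end{thm}
\begin{proof}
Let $u$ and $d$ be as in Lemma \ref{l-gap} and let $v=(I-\gamma P^\sigma)^{-1}d$. The left-hand sides equal $(1-\gamma)\rho^\top v$. If $\kappa=0$, then $\sigma=\pi$, and Lemma \ref{l-gap} gives $v\le u$, with equality for interior $\pi^\star$. If $R=0$, then $u=d=0$. Otherwise apply Lemma \ref{l-change} to $\kappa u$ and $\kappa d$ with $x=\kappa R$. By Lemma \ref{l-gap}, part (b) always applies and part (a) applies when $\pi^\star$ is interior. Multiplying the resulting inequalities by $(1-\gamma)\rho^\top/\kappa$ finishes the proof.
\end{proof}

Because $\theta_\pm(0)=1$, the choice $\sigma=\pi$, $\kappa=0$ is \eqref{e-known} together with its equality case. The choice of most interest is $\sigma=\pi^\star$. There a valid $\kappa$ can be read off from the modulus of convexity of $\Omega$ relative to negative entropy,
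\[
\tau_\Omega=\max\{\tau\ge0:\ \Omega+\tau H\text{ is convex on }\Delta(\Ac)\}.
\]
For instance, $\tau_\Omega=\tau$ for $\Omega=-\tau H$, and $\tau_\Omega\ge\tau$ for the Tsallis regularizer $-\tau\sum_ap_a^\alpha/(\alpha(1-\alpha))$ with $0<\alpha<1$. The squared Euclidean norm has $\tau_\Omega=0$.

\begin{cor}
\label{c-star}
If $\tau_\Omega>0$, then $\pi^\star$ is interior, and every policy with $\|V^\star-V^\pi\|_\infty\le R$ satisfies
\[
\theta_-\Big(\frac R{\tau_\Omega}\Big)\Expect_{\rho}(V^\star-V^\pi)
\ \le\ \frac{\Expect_{s\sim\mu^\star}D_\Omega(\pi_s,\pi^\star_s)}{1-\gamma}
\ \le\ \theta_+\Big(\frac R{\tau_\Omega}\Big)\Expect_{\rho}(V^\star-V^\pi).
\]
\end{cor}
\begin{proof}
The function $\phi=\Omega+\tau_\Omega H$ is convex and finite. Suppose that $\pi^\star_s$ has a zero entry, and move it a fraction $t$ of the way to the uniform distribution. The concave function $p^\top Q^\star(s,\cdot)-\phi(p)$ loses at most $O(t)$, while $\tau_\Omega H$ gains an amount of order $t\log(1/t)$. For small $t$ this contradicts optimality. Next, $D_\Omega-\tau_\Omega\mathrm{KL}=D_\phi\ge0$, so Theorem \ref{t-main} applies with $\sigma=\pi^\star$ and $\kappa=1/\tau_\Omega$.
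\end{proof}

We turn to optimality. Fix $\Omega$ and $R>0$, and let $C_+(\Omega,R)$ and $C_-(\Omega,R)$ be the supremum and the infimum of
\begin{equation}
\label{e-ratio}
\frac{\Expect_{s\sim\mu^\star}D_\Omega(\pi_s,\pi^\star_s)}{(1-\gamma)\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s))}.
\end{equation}
They are taken over all finite discounted MDPs with action set $\Ac$ and interior $\pi^\star$, and all policies with $\|V^\star-V^\pi\|_\infty\le R$ for which the denominator is positive.

\begin{thm}
\label{t-sharp}
Let $R>0$.
\begin{enumerate}
\item[(a)] If $\Omega=-\tau H$ with $\tau>0$, then $C_+(\Omega,R)=\theta_+(R/\tau)$ and $C_-(\Omega,R)=\theta_-(R/\tau)$.
\item[(b)] For every regularizer with $\tau_\Omega>0$, writing $x=R/\tau_\Omega$,
\[
\theta_-(x)\le C_-(\Omega,R)\le z_-(x),\qquad z_+(x)\le C_+(\Omega,R)\le\theta_+(x).
\]
\item[(c)] For every regularizer with $\tau_\Omega=0$, we have $C_-(\Omega,R)=0$ and $C_+(\Omega,R)=\infty$.
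\end{enumerate}
\end{thm}

The examples are built in Appendix \ref{a-sharp}. By (a), neither constant in Theorem \ref{t-main} can be improved at any value of $\kappa R$. By (c), the hypothesis of Corollary \ref{c-star} is necessary for each of its two inequalities, however small $R$ is. For regularizers other than entropy, (b) does not give the exact constants, but it shows that
\[
1+x\le1/C_-\le(1+c)(1+x),\qquad e^x\le C_+\le(1+x)e^{1+x}.
\]
Our examples have $\gamma\to1$, so optimality is among bounds that do not depend on $\gamma$.

The direction with the linear constant is the one that certifies a policy. One consequence is that, once $R$ is bounded, an estimate of $Q^\star$ has to be accurate only at the states the optimal policy visits.

\begin{cor}
\label{c-q}
Let $\tau=\tau_\Omega>0$, let $\widehat Q\in\reals^{|\Sc|\times|\Ac|}$, and let $\pi_s$ maximize $p^\top\widehat Q(s,\cdot)-\Omega(p)$ for each $s$. If $\|V^\star-V^\pi\|_\infty\le R$, then
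\[
\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s))\le\frac{\big(1+\sqrt{cR/\tau}\big)^2}{2\tau(1-\gamma)}\ \Expect_{s\sim\mu^\star}\|\widehat Q(s,\cdot)-Q^\star(s,\cdot)\|_\infty^2 .
\]
\end{cor}
\begin{proof}
Let $\eta=\|\widehat Q(s,\cdot)-Q^\star(s,\cdot)\|_\infty$ and $t=\|\pi_s-\pi^\star_s\|_1$. Both maximizers are interior, as in the proof of Corollary \ref{c-star}, so
\[
D_\Omega(\pi_s,\pi^\star_s)+D_\Omega(\pi^\star_s,\pi_s)=(\widehat Q(s,\cdot)-Q^\star(s,\cdot))^\top(\pi_s-\pi^\star_s)\le\eta t.
\]
Pinsker's inequality gives $D_\Omega(\pi^\star_s,\pi_s)\ge\tau t^2/2$, hence $D_\Omega(\pi_s,\pi^\star_s)\le\eta^2/(2\tau)$. Now use Corollary \ref{c-star} and Lemma \ref{l-lambda}(c).
\end{proof}

In the same direction, the uniform bound $R$ can be traded for a moment condition. Run $\pi$ from $s_0\sim\rho$ up to an independent time $T$ with $\Prob(T\ge t)=\gamma^t$, and let $Z=\sum_{t=0}^TD_\Omega(\pi_{s_t},\pi^\star_{s_t})$.

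\begin{cor}
\label{c-moment}
Let $\tau=\tau_\Omega>0$. For every policy $\pi$ and every $R>0$,
\[
\Expect_{s\sim\mu^\star}D_\Omega(\pi_s,\pi^\star_s)\ge\theta_-(R/\tau)\,(1-\gamma)\,\Expect\min(Z,R).
\]
In particular, if $\Expect Z^2\le b\,\Expect Z$ for some $b>0$, then
\[
(1-\gamma)\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s))\le2\Big(1+\sqrt{cb/(2\tau)}\Big)^2\,\Expect_{s\sim\mu^\star}D_\Omega(\pi_s,\pi^\star_s).
\]
\end{cor}
\begin{proof}
Let $d$ be as in Lemma \ref{l-gap}. The vector $u(s)=\Expect[\min(Z,R)\mid s_0=s]$ satisfies $0\le u\le R$ and $u\le d+\gamma P^\pi u$. Apply Lemma \ref{l-change}(a) to $u/\tau$ and $d/\tau$ with $\sigma=\pi^\star$. For the second claim take $R=b/2$. Then $\min(Z,R)\ge Z-Z^2/(4R)$ gives $\Expect\min(Z,R)\ge\Expect Z/2$, and $\Expect Z=\Expect_\rho(V^\star-V^\pi)$ by Lemma \ref{l-gap}.
\end{proof}

The entropy case of \eqref{e-known} appears earlier in \cite{mei}. The usual way to pass from $\mu^\pi$ to another distribution is a mismatch coefficient \cite{kakade}, which can be infinite in the setting of Theorem \ref{t-main}. For KL-regularized MDPs, Hao, Jiang and Qiu \cite{hao} bound suboptimality by squared $Q$-errors under the optimal policy. Without pessimism they pay a factor exponential in the squared horizon. They average the error over the actions of $\pi^\star$, whereas Corollary \ref{c-q} takes the maximum over actions. Liu \cite{liu} obtains a bound along the paths of $\pi^\star$ for pessimistic policies. The approximate chain rule for the Hellinger distance \cite{jayram,foster-oeoe} also compares trajectory laws without mismatch coefficients, at the cost of absolute constants, and Hellinger arguments give horizon-free guarantees in imitation learning \cite{foster-bc}. Liu, Wei and Zimmert \cite{lwz} study reverse-KL distillation, including from teacher trajectories, under a Bernstein-type moment condition, on which the condition in Corollary \ref{c-moment} is modeled. In view of these works we do not claim as new the idea that divergence along the teacher's trajectories can control value. The contribution here is the two-sided extension of \eqref{e-known} with its exact constants, and the converse for every regularizer.

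The closest mathematical antecedent of Lemma \ref{l-change} is Kazamaki's theorem that the Girsanov transform preserves continuous BMO martingales \cite{kazamaki}. In that setting, Theorem 2 of Chikvinidze and Mania \cite{cm} gives the analogue of $\|u\|_\infty\le(1+\sqrt{\|u\|_\infty})^2\|v\|_\infty$. Lemma \ref{l-change} allows jumps, has the smaller constant $1/z_-(x)\le(1+\sqrt x)^2$, and also compares $u$ and $v$ state by state. Proving a sharp inequality through a special function such as $F$ is Burkholder's method \cite{burkholder}, and the Jensen step in our proof is the Donsker--Varadhan inequality. The random walk in Appendix \ref{a-sharp} is a variant of Page's CUSUM statistic \cite{page}.

\begin{thebibliography}{99}

\bibitem{burkholder}
D.~L. Burkholder.
Boundary value problems and sharp inequalities for martingale transforms.
\emph{Annals of Probability}, 12(3):647--702, 1984.

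\bibitem{cm}
B.~Chikvinidze and M.~Mania.
New proofs of some results on BMO martingales using BSDEs.
arXiv:1205.1249, 2012.

\bibitem{foster-bc}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning.
arXiv:2407.15007, 2024.

\bibitem{foster-oeoe}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin.
Online estimation via offline estimation: An information-theoretic framework.
arXiv:2404.10122, 2024.

\bibitem{hao}
Y.~Hao, G.~Jiang, and S.~Qiu.
Fast rates for offline Q-learning with KL regularization.
arXiv:2610.18839, 2026.

\bibitem{jayram}
T.~S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND.
In \emph{APPROX-RANDOM}, 2009.

\bibitem{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{kazamaki}
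N.~Kazamaki.
\emph{Continuous Exponential Martingales and BMO}.
Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem{liu}
A.~Liu.
Offline KL-regularized reinforcement learning with stochastic transitions.
arXiv:2611.17603, 2026.

\bibitem{lwz}
H.~Liu, C.-Y. Wei, and J.~Zimmert.
Reverse-KL policy distillation: Statistical guarantees and limits.
arXiv:2610.30844, 2026.

\bibitem{mei}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{odonoghue}
B.~O'Donoghue.
On the connection between Bregman divergence and value in regularized Markov decision processes.
arXiv:2210.12160, 2022.

\bibitem{page}
E.~S. Page.
Continuous inspection schemes.
\emph{Biometrika}, 41:100--115, 1954.

\end{thebibliography}

\appendix

\section{Proof of the properties of $\Lambda$}
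\label{a-lambda}

\begin{proof}[Proof of Lemma \ref{l-lambda}]
\emph{Part (a).} Equation \eqref{e-ode} gives $w'>0$ when $y<1$ and $w\ge0$, and also when $y>1$ and $w\le0$. So $w$ is strictly increasing in $y$, and it has the sign of $1-\theta$ for $y\ne\theta$. Near $y=1$ the quantity $|B(w)-y|\ge|B(w)-1|$ is bounded away from zero, so $|w|\to\infty$ as $y\to1$. From \eqref{e-ode} and $B(w)-w=B(-w)$,
\begin{equation}
\label{e-xprime}
X'(y)=\frac{B(-w(y))-y}{y^2}.
\end{equation}
The numerator is strictly decreasing in $y$ and equals $1-\theta$ at $y=\theta$. As $y\to1$ it tends to $-1$ if $\theta<1$ and to $+\infty$ if $\theta>1$. It therefore has a single zero $y_*$, strictly between $\theta$ and $1$, and $X$ has the stated shape. At that point $y_*=B(-w_*)=w_*/(e^{w_*}-1)$, so $X(y_*)=w_*/y_*-w_*=e^{w_*}-1-w_*$.

\emph{Bounds for $\theta<1$.} Write $\Lambda=\Lambda(\theta)$ and $L(w)=\exp\int_0^wdt/B(t)$. The classical formula for the exponential integral,
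\[
\int_0^w\frac{1-e^{-t}}t\,dt=\log(cw)+\int_w^\infty\frac{e^{-t}}t\,dt,\qquad w>0,
\]
shows that $L(w)\ge cw$ and that $L(w)/w\to c$ as $w\to\infty$. Also $L(0)=1$ and $L''=L(1-B')/B^2>0$, so $L(w)\le1+cw$. Regard $y$ as a function of $w\in[0,\infty)$. Since $B\ge1$ there,
\[
\frac{d}{dw}\log y=\frac{1-y}{B-y}\le\frac1B\le\frac1{B-y}=\frac d{dw}\log\frac y{1-y}.
\]
Integration gives $y\le\theta L(w)$ and $y/(1-y)\ge\theta L(w)/(1-\theta)$. The second inequality yields $X\le(1-\theta)/(c\theta)$. The first, together with $1/y=1+X/w$, yields $1/\theta\le(1+cw)(1+\Lambda/w)$ for all $w>0$. Taking $w=\sqrt{\Lambda/c}$, we conclude that
\begin{equation}
\label{e-low}
1+c\Lambda\le1/\theta\le\big(1+\sqrt{c\Lambda}\big)^2.
\end{equation}

\emph{Bounds for $\theta>1$.} Regard $y$ as a function of $t=-w\in[0,\infty)$. Since $0<B(-t)\le1$,
\[
y-1\le-\frac{dy}{dt}=\frac{y(y-1)}{y-B(-t)}\le y,
\qquad\text{and so}\qquad 1+(y-1)e^t\le\theta\le ye^t.
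\]
At $t=1+\Lambda$, the inequality $X=t(1-1/y)\le\Lambda$ gives $y\le1+\Lambda$. At $t=-w_*$, put $m=1-e^{-t}\in(0,1)$. Part (a) gives $t=\Lambda+m$ and $y_*=t/m$, so $(y_*-1)e^t=\Lambda e^\Lambda e^m/m\ge\Lambda e^{1+\Lambda}$. Hence
\begin{equation}
\label{e-up}
1+\Lambda e^{1+\Lambda}\le\theta\le(1+\Lambda)e^{1+\Lambda}.
\end{equation}

\emph{Part (b).} Distinct solutions of \eqref{e-ode} do not cross. Moving $\theta$ away from $1$ therefore strictly increases $|w(y)|$ and $X(y)$ at every $y$ in the original interval, and so it strictly increases $\Lambda$. The solution depends continuously on $\theta$, locally uniformly in $y$. Together with the unimodality in (a), this shows that $\Lambda$ is continuous at every $\theta\ne1$. By \eqref{e-low} and \eqref{e-up}, $\Lambda\to0$ as $\theta\to1$, and $\Lambda\to\infty$ as $\theta\to0$ or $\theta\to\infty$.

\emph{Part (c).} The inequalities are \eqref{e-low} and \eqref{e-up}. For the expansion put $\eta=1-\theta$, $y=1-\eta t$ and $w=\eta W(t)$ with $t\in(0,1]$. Then \eqref{e-ode} becomes
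\[
-(1-\eta t)\,t\,W'=\frac{B(\eta W)-1}\eta+t,\qquad W(1)=0.
\]
The right side extends smoothly to $\eta=0$, where it equals $W/2+t$. As $\eta\to0$, $W$ therefore converges locally uniformly on $(0,1]$ to the solution $\frac23(t^{-1/2}-t)$ of the limiting equation. So $X/\eta^2=tW/(1-\eta t)$ converges locally uniformly to $\frac23(t^{1/2}-t^2)$, which has the strict maximum $2^{-5/3}$ at $t=4^{-2/3}$. By unimodality, $\Lambda(\theta)/(1-\theta)^2\to2^{-5/3}$. Inverting this gives the claim.
\end{proof}

\section{Proof of optimality}
\label{a-sharp}

Both constructions use the fact that any interior policy $q$ can be made optimal, whatever the kernel and the discount. Indeed, let
\[
r(s,a)=\nabla\Omega(q_s)_a-\nabla\Omega(q_s)^\top q_s+\Omega(q_s).
\]
Then $p^\top r(s,\cdot)-\Omega(p)=-D_\Omega(p,q_s)$, so $V^\star=0$ and $\pi^\star=q$. It is therefore enough to specify the transitions and the two policies. With $d(s)=D_\Omega(\pi_s,\pi^\star_s)$, let
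\[
u=\sum_{t\ge0}(\gamma P^\pi)^td,\qquad v=\sum_{t\ge0}(\gamma P^{\pi^\star})^td.
\]
Then $u=V^\star-V^\pi$ by Lemma \ref{l-gap}, and the ratio \eqref{e-ratio} equals $v(s_0)/u(s_0)$ when $\rho$ is the point mass at $s_0$. Each MDP below has an absorbing state at which $\pi$ and $\pi^\star$ are uniform, and both series converge for $\gamma=1$. They increase to their undiscounted values as $\gamma\uparrow1$, so we may compute with $\gamma=1$.

\begin{proof}[Proof of Theorem \ref{t-sharp}(a)]
By scaling we may take $\tau=1$. Corollary \ref{c-star} gives $\theta_-(R)\le C_-\le C_+\le\theta_+(R)$. By Lemma \ref{l-lambda}(b), it remains to show that each $\theta\ne1$ with $\Lambda(\theta)<R$ is a limit of admissible ratios.

Fix $y_0$ strictly between $\theta$ and $y_*$. Let $y(t)$ solve
\[
\dot y=y(1-z),\qquad z=e^{-w(y)},\qquad y(0)=y_0.
\]
By Lemma \ref{l-lambda}(a), it moves towards $y_*$ with speed bounded away from zero, and so it reaches $y_*$ at a finite time $T$. On $[0,T]$ define the smooth functions
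\[
k=z\log z-z+1=1-z-zw,\qquad \bar u=X(y)=w/y-w,\qquad\bar v=(1-y)(1-z).
\]
Equation \eqref{e-ode} gives $(1-y)\dot w=w-y(1-z)$. Using this, \eqref{e-xprime} and $(1-z)B(-w)=zw$, we find
\begin{equation}
\label{e-flow}
\frac{d\bar u}{dt}=\frac{zw}y-(1-z)=z\bar u-k,\qquad \frac{d\bar v}{dt}=zw-y(1-z)=\bar v-k.
\end{equation}
At time $T$ we have $y=B(-w)$, so both derivatives vanish. Thus $\bar u(T)=k(T)/z(T)$ and $\bar v(T)=k(T)$.

Let $n$ be large, $\delta=T/n$, $z_i=z(i\delta)$ and $k_i=k(i\delta)$. The MDP has states $0,\dots,n$ and an absorbing state, and it starts at $0$. From state $i$, one action leads to the absorbing state and all the others lead to $i^+=\min(i+1,n)$. The absorbing action has probability $\delta$ under $\pi^\star$ and $\delta z_i$ under $\pi$. Each policy splits its remaining probability evenly among the other actions. Then, uniformly in $i$,
\[
d(i)=\delta z_i\log z_i+(1-\delta z_i)\log\frac{1-\delta z_i}{1-\delta}=\delta k_i+O(\delta^2),
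\]
and
\[
u(i)=d(i)+(1-\delta z_i)u(i^+),\qquad v(i)=d(i)+(1-\delta)v(i^+).
\]
At $i=n$ these equations give $u(n)=\bar u(T)+O(\delta)$ and $v(n)=\bar v(T)+O(\delta)$. By \eqref{e-flow}, the sequences $\bar u(i\delta)$ and $\bar v(i\delta)$ satisfy the same recursions for $i<n$ up to an error $O(\delta^2)$. The coefficients $1-\delta z_i$ and $1-\delta$ lie in $[0,1]$, so the errors add up to $O(n\delta^2)=O(\delta)$. Hence $u(i)=\bar u(i\delta)+O(\delta)$ and $v(i)=\bar v(i\delta)+O(\delta)$ uniformly in $i$. As $n\to\infty$,
\[
\|u\|_\infty\to\Lambda(\theta)<R,\qquad \frac{v(0)}{u(0)}\to\frac{\bar v(0)}{\bar u(0)}=\frac{y_0}{B(w(y_0))}.
\]
The last expression tends to $\theta$ as $y_0\to\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-sharp}(b) and (c)]
The bounds by $\theta_\pm$ are Corollary \ref{c-star}. For the rest it suffices to show that every positive $z\ne1$ with $\tau_\Omega(\log z+1/z-1)<R$ is a limit of admissible ratios. Fix such a $z$, and fix $\tau>\tau_\Omega$ with
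\[
\tau(\log z+1/z-1)<R.
\]

We first find nearby distributions with small divergence. The function $\phi=\Omega+\tau H$ is not convex on the simplex, so by continuity it is not convex on the relative interior. Hence there are interior points $p,q$ with
\[
D_\phi(p,q)+D_\phi(q,p)=(\nabla\phi(p)-\nabla\phi(q))^\top(p-q)<0.
\]
If the endpoints of a segment have this property, so do the endpoints of one of its halves. Bisect repeatedly, and exchange $p$ and $q$ where needed so that $D_\phi(p,q)<0$. This produces a sequence of pairs $p\ne q$ in a fixed compact subset of the relative interior with
\[
p-q\to0,\qquad 0<D_\Omega(p,q)<\tau\varepsilon,\qquad\text{where }\varepsilon=\kld pq.
\]
Below, $o(1)$ refers to this sequence.

Write $\log z=\beta h$ with $h>0$ and $\beta\in\{-1,1\}$, and let $\xi_a=\beta\log(q_a/p_a)$. Taylor expansion gives $\max_a|\xi_a|=o(1)$ and
\[
\Expect_p\xi=-\beta\varepsilon,\qquad\Expect_q\xi=\beta\varepsilon(1+o(1)),\qquad \Expect_p\xi^2=2\varepsilon(1+o(1)),\qquad\Expect_q\xi^2=2\varepsilon(1+o(1)).
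\]
Given actions $a_0,a_1,\dots$, consider the walk reflected at $h$,
\[
W_0=\omega\in(0,h],\qquad W_{t+1}=h-|h-W_t-\xi_{a_t}|,
\]
and let $N$ be the first $t$ with $W_t\le0$. For $j\in\{-1,1\}$ define $g_j:\reals\to\reals$ by $g_j(0)=0$ and $g_j'(\omega)=j(e^{j(h-\omega)}-1)$. This function is increasing on $[0,h]$ and satisfies
\[
g_j''+jg_j'=-1,\qquad g_j'(h)=0,\qquad g_j(h)=e^{jh}-1-jh.
\]
Since $g_j'(h)=0$, we have $g_j(h+t)-g_j(h-t)=O(|t|^3)$ as $t\to0$. Thus $g_j(W_{t+1})=g_j(W_t+\xi_{a_t})+O(|\xi_{a_t}|^3)$.

Let the actions be independent, either with law $p$, in which case put $j=-\beta$, or with law $q$, in which case put $j=\beta$. A second-order expansion gives
\[
\Expect[g_j(W_{t+1})-g_j(W_t)\mid W_t]=\varepsilon\big(jg_j'(W_t)+g_j''(W_t)+o(1)\big)=-\varepsilon(1+o(1)),
\]
uniformly over $W_t\in(0,h]$. Sum this over $t<\min(N,n)$ and let $n\to\infty$. The stopped walk is bounded, so $\Expect N<\infty$. Since also $W_N=o(1)$, we obtain
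\begin{equation}
\label{e-time}
\varepsilon\,\Expect_pN=g_{-\beta}(\omega)+o(1),\qquad\varepsilon\,\Expect_qN=g_\beta(\omega)+o(1),
\end{equation}
uniformly over the starting point $\omega\in(0,h]$.

Now fix a starting point $\omega_0\in(0,h]$ and a depth $n$. The states of the MDP are the action sequences of length less than $n$ along which the walk from $\omega_0$ stays positive, together with an absorbing state. An action is appended to the current sequence if the result is a state, and otherwise it leads to the absorbing state. The initial state $s_0$ is the empty sequence. At every non-absorbing state let $\pi_s=p$ and $\pi^\star_s=q$. Then $u$ and $v$ are $D_\Omega(p,q)$ times the expected absorption times under the two policies. By \eqref{e-time}, for all $n$,
\[
\|u\|_\infty\le\tau\big(g_{-\beta}(h)+o(1)\big)=\tau(\log z+1/z-1)+o(1),
\]
which is less than $R$ far enough along the sequence of pairs. Letting first $n\to\infty$, then $p-q\to0$, and then $\omega_0\to0$, we get
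\[
\frac{v(s_0)}{u(s_0)}\ \to\ \frac{\Expect_qN}{\Expect_pN}\ \to\ \frac{g_\beta(\omega_0)}{g_{-\beta}(\omega_0)}\ \to\ \frac{g_\beta'(0)}{g_{-\beta}'(0)}=\frac{z-1}{1-1/z}=z.\qedhere
\]
\end{proof}

\end{document}
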